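# The Spectrum of Recurrent Kernels: Power Laws and the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide random reservoir is described by a deterministic Recurrent Kernel. The eigenvalues of this kernel measure how many features it contains, and hence how many neurons are needed to replace it. We determine their decay. a) For a stable kernel and i.i.d. inputs, they follow a power law $n^{-\alpha+o(1)}$, even when the activation is analytic. We give a formula for $\alpha$. For inputs of positive dimension, $\alpha$ tends to $1$ at an explicit rate at the edge of chaos, and equals $1$ for ReLU at every stable gain. b) In the contractive regime, the smallest reservoir that reproduces the features with error $\eta$ has $\eta^{-1/(\alpha-1)+o(1)}$ neurons. c) At the edge of chaos, the variance outside the first $n$ components vanishes only logarithmically. For inputs produced by a smooth chaotic system, it is asymptotic to $2h/(v\log n)$, where $h$ is the Kolmogorov–Sinai entropy and $v$ is an explicit constant of the kernel.

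## 1 Introduction

In Reservoir Computing, a fixed random recurrent network turns a time series into features for a linear model [1]. Hermans and Schrauwen identified the kernel of an infinitely wide reservoir [2]. Dong, Ohana, Rafayelyan and Krzakala proved that $N$ neurons with redrawn weights approximate each value of this Recurrent Kernel (RK) at rate $1/\sqrt N$, and compared the costs of using the reservoir and the kernel [3]. Later work addressed stability [4] and other topologies [5].

That comparison treats $N$ as given. We ask how large it has to be: *how many neurons is a Recurrent Kernel worth?* Accuracy of individual kernel values does not answer this, because a trained readout also uses directions of small variance. As for Random Features [6, 7], the relevant object is the spectrum.

For feedforward kernels, much is known. Smooth radial kernels have nearly exponential eigenvalue decay [8], and depth does not change the exponent of ReLU kernels on the sphere [9]. The work closest to ours is by Liang and Tran-Bach [10], who represent deep kernels by branching processes and diagonalize them with spherical harmonics. A Recurrent Kernel receives a new input at every step, so it depends on infinitely many variables and has no explicit eigenbasis in general.

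For recurrent networks, Tiňo found geometric decay in the linear case [11]. Motivated by the power laws measured in visual cortex [12], simulations of driven nonlinear reservoirs found power laws whose exponents, near marginal stability, resemble the cortical ones [13, 14]. The analytical results of [15, 16] concern another regime, where the activity is sustained by independent noise in each neuron or by internal chaos. We know of no earlier derivation of the eigenvalue decay of a nonlinear Recurrent Kernel.

**Main contributions.** We first prove that stable Recurrent Kernels with i.i.d. inputs have a power-law spectrum, and we identify the exponent. For Fourier features, the eigenvalues at any finite time decay faster than every power, so this law is created by the recurrence.

We then find the sharp behavior of the exponent near the edge of chaos, and show that the exponent governs the size of the smallest reservoir that can replace the kernel.

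Finally, we compute the spectral tail at the edge of chaos, with its leading constant, for both random and chaotic time series.

## 2 Recurrent Kernels and branching processes

**Reservoir Computing** iterates $x^{(t+1)}=N^{-1/2}f(W_rx^{(t)}+W_i\,i^{(t)})$, with Gaussian weights of variances $\sigma_r^2,\sigma_i^2>0$. Inputs lie in a compact set $X\subset\mathbb R^d$. We index them backwards: in a history $i=(i_0,i_1,\dots)$, the input $i_t$ was received $t$ steps ago. Histories have a law $\nu$ invariant under the shift $Si=(i_1,i_2,\dots)$.

**Recurrent Kernels** are defined by the large-size recursion of [2, 3],

$$K_{T+1}(i,j)=\varphi\big(K_T(Si,Sj),\,g(i_0,j_0)\big).\tag{1}$$

We study a translation-invariant (TI) and a rotation-invariant (RI) family.

- **(TI)** Random Fourier Features give $g(a,b)=e^{-\sigma_i^2|a-b|^2/2}$ and $\varphi(x,y)=y\,e^{\sigma_r^2(x-1)}$.
- **(RI)** Inputs have unit norm, $g(a,b)=\langle a,b\rangle$, and $\varphi(x,y)=\kappa(\rho x+(1-\rho)y)$ with $0<\rho<1$. The series $\kappa(u)=\sum\kappa_ku^k$ is not affine and satisfies $\kappa_k\ge0$, $\kappa_1>0$ and $\kappa(1)=1$.

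The second family contains erf, tanh and ReLU reservoirs, with the kernel divided by the stationary squared norm $q$ of the state. Put $Q=\sigma_r^2q+\sigma_i^2$. Then $\rho=\sigma_r^2q/Q$, and the $\kappa_k$ are the squared Hermite coefficients of $f(\sqrt Q\,\cdot)/\sqrt q$.

**Link with branching processes.** We adapt the tree representations of [10, 17]. In both families, $\varphi(x,y)=\mathbb E[x^\xi y^\ell]$ for a pair $(\xi,\ell)$ of nonnegative random integers. Grow a tree from one root, each vertex independently having $\xi$ children and $\ell$ marks. Let $Z_t$ and $L_t$ count the vertices and marks of generation $t$, and let $u_T=\mathbb P(Z_T>0)$. Conditioning on the root gives, by induction,

$$K_T(i,j)=\mathbb E\Big[K_0(S^Ti,S^Tj)^{Z_T}\prod_{t<T}g(i_t,j_t)^{L_t}\Big].\tag{2}$$

The number $m=\mathbb E\xi=\partial_x\varphi(1,1)$ multiplies, at each step, a small squared distance between two states receiving the same input. The kernel is *stable* if $m<1$ and at the *edge of chaos* if $m=1$. Fourier features have $m=\sigma_r^2$, and ReLU has $m=\sigma_r^2/2$.

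We assume $m\le1$. The tree is then almost surely finite, and for any $|K_0|\le1$ the recursion converges uniformly to

$$K=\mathbb E\,\Gamma,\qquad \Gamma(i,j)=\prod_{t\ge0}g(i_t,j_t)^{L_t}.$$

From now on $K_0=0$, as in Algorithm 1 of [3], so that $K_T=\mathbb E[\mathbf 1_{Z_T=0}\Gamma]$.

**The spectrum.** We identify kernels with integral operators on $L^2(\nu)$. Each $\Gamma$ is positive semidefinite with unit diagonal, so $\operatorname{Tr}K=1$ and $\operatorname{Tr}(K-K_T)=u_T\le m^T$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $K$, and set

$$R(n)=\sum_{k>n}\lambda_k.$$

If $\Phi$ is a feature map of $K$, then $R(n)$ is the least mean squared distance from $\Phi(i)$ to an $n$-dimensional subspace. We write $R_A$ for the same quantity for another kernel $A$.

**Conventions.** Products and powers of kernels are pointwise, except in $\operatorname{Tr}A^s$, the sum of the $s$-th powers of the eigenvalues. We write $A\succeq B$ if $A-B$ is positive semidefinite. Pointwise multiplication by a positive semidefinite kernel preserves this order. For positive operators, $0<s\le1$ and any orthonormal basis $(e_n)$, we use the standard inequalities (see [19] for the first)

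$$\operatorname{Tr}\Big(\sum_kA_k\Big)^s\le\sum_k\operatorname{Tr}A_k^s,\qquad \operatorname{Tr}A^s\le\sum_n\langle e_n,Ae_n\rangle^s,\qquad R_{A+B}(n+n')\le R_A(n)+R_B(n').\tag{3}$$

Positive constants $c,C$ may change from line to line.

## 3 Power-law theorem and reservoir size

### 3.1 Decay rates

The exponent is determined by the sensitivity of (1) to its initialization. Differentiating (2) with respect to a constant $K_0$, at $0$, gives

$$B_T(i,j)=\mathbb E\Big[\mathbf 1_{Z_T=1}\prod_{t<T}g(i_t,j_t)^{L_t}\Big].$$

For $T\ge1$, let $s_T=\inf\{s>0:\operatorname{Tr}B_T^s\le1\}$.

**Theorem 1** (Power law). *Let $m<1$, and let the inputs be i.i.d. with any law $\mu$ other than a point mass. Then $s_T$ converges to $s_*=\sup_Ts_T\in(0,1]$, and*

$$\lambda_n=n^{-\alpha+o(1)},\qquad R(n)=n^{1-\alpha+o(1)},\qquad \alpha=1/s_*.$$

The condition $\operatorname{Tr}B_T^s=1$ is an operator analogue of the equation for the spectral dimension of a self-similar fractal [18].

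*Proof.* Since $\|B_T\|\le\operatorname{Tr}B_T\le m^T$, we have $s_*\le1$. Keeping only the trees with one vertex in generation $T$, and using independence of the inputs,

$$K\succeq B_T\otimes K,\qquad B_{T+T'}\succeq B_T\otimes B_{T'}.\tag{4}$$

Thus $\operatorname{Tr}B_T^s$ is positive and supermultiplicative. If it exceeds $1$ for one $T$, it does so for all large $T$. Hence $s_T\to s_*$.

*Positivity.* As $s\to0$, $\operatorname{Tr}B_T^s$ tends to the rank of $B_T$, so it suffices to find a $B_T$ of rank at least two. In the TI case, $B_1=me^{-m}g$ works. In the RI case, choose $k\ge2$ with $\kappa_k>0$. Consider the unmarked path, and the tree whose root has $(\xi,\ell)=(2,k-2)$ and whose two children have $(1,0)$ and $(0,1)$. They give

$$B_2\succeq c+c\,g(i_0,j_0)^{k-2}g(i_1,j_1).$$

The second term is not constant on the support, so the rank is at least two.

*Lower bound.* Let $0<s<s_*$. Some $B_T$ has finitely many positive eigenvalues $b_1,\dots,b_k$ with $\sum b_l^s>1$. Expand $(\sum b_l^s)^r$ and group terms by the number of times each index occurs. The total grows exponentially in $r$, and there are at most $(r+1)^k$ groups. For a large $r$, the operator $B_T^{\otimes r}$ therefore has an eigenvalue $b<1$ repeated $M$ times with $Mb^s\ge1$. In particular $M\ge2$. By (4), for every $l$,

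$$\lambda_{M^l}\ge\lambda_1b^l\ge\lambda_1M^{-l/s}.$$

Monotonicity gives $\lambda_n\ge\lambda_1(Mn)^{-1/s}$ for all $n$.

*Upper bound.* If $s_*=1$, use $\lambda_n\le1/n$. Otherwise take $s_*<s'<s<1$. Then

$$\operatorname{Tr}B_T^s\le\|B_T\|^{s-s'}\operatorname{Tr}B_T^{s'}\le m^{(s-s')T}.\tag{5}$$

Evaluate $\varphi_0=\varphi(0,g)$ and $\varphi_1=\partial_x\varphi(0,g)$ at $(i_T,j_T)$, and put $\Pi=\prod_{t<T}g(i_t,j_t)^{L_t}$. Averaging over the offspring and marks of generation $T$ gives

$$K_{T+1}-K_T=\mathbb E\big[\mathbf 1_{Z_T>0}\,\varphi_0^{Z_T}\,\Pi\big],\qquad B_{T+1}=\mathbb E\big[\mathbf 1_{Z_T>0}\,Z_T\,\varphi_0^{Z_T-1}\varphi_1\,\Pi\big].$$

In the TI case $\varphi_1=m\varphi_0$, so $K_{T+1}-K_T\preceq B_{T+1}/m$.

In the RI case, the series $(\kappa_0/\kappa_1+u)\kappa'(u)-\kappa(u)$ has nonnegative coefficients. Setting $u=(1-\rho)g$ gives $\varphi_0\preceq C(1+g)\varphi_1$, and hence

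$$K_{T+1}-K_T\preceq C\,(1+\langle i_T,j_T\rangle)\,B_{T+1}.$$

The right side is $C$ times a sum of $d+1$ operators $HB_{T+1}H$, where $H$ multiplies by $1$ or by a coordinate of $i_T$. Each $H$ is a contraction.

In both cases, (3) and (5) give $\operatorname{Tr}K^s\le C\sum_T\operatorname{Tr}B_{T+1}^s<\infty$, so $\lambda_n\le Cn^{-1/s}$. The estimate for $R$ follows by summation, using $R\le1$ when $\alpha=1$. ∎

### 3.2 The exponent near the edge of chaos

To evaluate $\alpha$, we use the following assumptions.

- The inputs are *regular of dimension $D>0$* if they are i.i.d. and every ball of radius $r\le1$ centered in the support has $\mu$-measure between $cr^D$ and $Cr^D$.
- The kernel is *smooth* if, for some $\zeta$, $\|\xi+\ell\|_{L^p}\le\zeta p^\zeta$ for all $p\ge1$.
- The kernel is *rough* if $\mathbb E\xi^p=\infty$ for some $p$.

Fourier features are smooth, since $\xi$ is Poisson and $\ell=1$. So are erf and tanh, which are bounded and analytic in a strip. Indeed, for a standard Gaussian $G$, Cauchy's estimates bound the factorial moments of $\xi+\ell$:

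$$\kappa^{(p)}(1)=Q^p\,\mathbb E[f^{(p)}(\sqrt Q\,G)^2]/q\le C^p(p!)^2.$$

ReLU is rough, since $\kappa''(u)=1/(\pi\sqrt{1-u^2})$.

**Theorem 2** (Value of the exponent). *Let $m<1$ and let the inputs be regular of dimension $D$. If the kernel is rough, then $\alpha=1$. If it is smooth, then $\alpha>1$ and*

$$\Big|\frac{\log(1/m)}{\alpha-1}-\frac D2\log\frac1{1-m}\Big|\le C.\tag{6}$$

*The constant depends only on $\mu$, $g$, $\zeta$, and lower bounds for $\mathbb P(\xi\ge2)$ and $\mathbb P(\xi=0,\ell\ge1)$.*

For Fourier, erf and tanh reservoirs with fixed $\sigma_i$, the constant stays bounded as $\sigma_r$ approaches its critical value. Consequently,

$$\alpha-1\sim\frac{2(1-m)}{D\log\frac1{1-m}}\qquad(m\uparrow1).$$

*Proof.* Put $\varepsilon=1-m$ and $\varepsilon_t=\varepsilon+1/(t+1)$. We use three propositions, which will also serve in Section 4. The first is proved in Appendix A.

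**Proposition 1** (Width of the tree). *The following hold with constants as in Theorem 2.*

*(a) If $m\le1$ and $\mathbb E\xi^2<\infty$ (this moment replacing $\zeta$ in the constants), then $u_T=m^Te^{o(T)}$. Moreover, for $t<T$ and $y\ge1$,*

$$\mathbb P(1+L_t\le y\mid Z_T>0)\le C\sqrt{y\,\varepsilon_t}.$$

*(b) If $m<1$, the kernel is smooth and $0<b\le\varepsilon/2$, then*

$$\mathbb E\Big[Z_T\prod_{t<T}(1+\varepsilon L_t)^b\Big]\le m^Te^{CbT}.$$

**Proposition 2** (Lower bound on the tail). *For any input law, let $E$ be an event of the tree and $\Omega$ a set of histories. Suppose that on $E$ we have $\int_\Omega|\Gamma(i,j)|\,d\nu(j)\le b$ for all $i\in\Omega$. Then $R(n)\ge\mathbb P(E)\,(\nu(\Omega)-nb)$.*

Indeed, the eigenvalues of $K$ dominate those of $\mathbb E[\mathbf 1_E\Gamma]$ restricted to $\Omega\times\Omega$. That operator has trace $\mathbb P(E)\nu(\Omega)$, and norm at most $\mathbb P(E)b$ by Schur's test.

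**Proposition 3** (A weighted basis). *Let $\mu$ be regular of dimension $D$, and let $G_L$ be the operator with kernel $g^L$ on $L^2(\mu)$. For each $y\ge1$ there are an orthonormal basis $(e_n)$ and weights $w_n\ge1$ such that, for all integers $L\ge0$,*

$$\sum_nw_n^{-(D+1)}\le Cy^{D/2},\qquad\sum_nw_n\langle e_n,G_Le_n\rangle\le1+CL/y.$$

To see this, let $P_r$ project onto the functions constant on dyadic cubes of side $2^{-r}$. Its rank is at most $C2^{rD}$. Since $1-g(a,b)^L\le CL|a-b|^2$, we have $\operatorname{Tr}((1-P_r)G_L)\le CL4^{-r}$. Let $r$ be the least integer with $4^r\ge y$. Give weight $1$ to a basis of the range of $P_r$, and weight $2^k$ to a basis of the range of $P_{r+k}-P_{r+k-1}$ for $k\ge1$. Both bounds follow by summing geometric series.

Given the tree, draw independent indices $n_t$ with $\mathbb P(n_t=n)=\langle e_n,G_{L_t}e_n\rangle$. In the product basis of $L^2(\mu^{\otimes T})$, the diagonal entry of $B_T$ at a multi-index is the probability that $Z_T=1$ and $(n_t)_{t<T}$ equals that multi-index. The same holds for $K_T$ with $Z_T=0$.

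*Lower bound on $\alpha$.* Let the kernel be smooth. Take $y=1/\varepsilon$, $s=1/(1+\beta)$ and $b=(D+1)\beta\le\varepsilon/2$. We apply (3) and Hölder's inequality, then Jensen's inequality given the tree, and finally Proposition 1(b):

$$\begin{aligned}(\operatorname{Tr}B_T^s)^{1/s}&\le\Big(\sum_nw_n^{-(D+1)}\Big)^{\beta T}\,\mathbb E\Big[\mathbf 1_{Z_T=1}\prod_{t<T}w_{n_t}^b\Big]\\&\le(C\varepsilon^{-D/2})^{\beta T}\,\mathbb E\Big[Z_T\prod_{t<T}(1+\varepsilon L_t)^b\Big]\le\big[m\,(C\varepsilon^{-D/2})^\beta\big]^T.\end{aligned}$$

If the last bracket is at most $1$, then $s_*\le s$. Therefore

$$\alpha-1\ge\min\Big\{\frac{\varepsilon}{2(D+1)},\ \frac{\log(1/m)}{\frac D2\log(1/\varepsilon)+C}\Big\}>0.$$

Since $m\ge2\,\mathbb P(\xi\ge2)$, we have $\log(1/m)\le C\varepsilon$. This proves one side of (6).

*Upper bound on $\alpha$.* In both families, $|g(a,b)|\le\max_\pm e^{-c|a\pm b|^2}$. Regularity then gives, for every $T$,

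$$\int|\Gamma(i,j)|\,d\nu(j)\le\prod_{t<T}C(1+L_t)^{-D/2}.\tag{7}$$

Integrating Proposition 1(a) yields

$$\mathbb E\Big[\log_+\frac1{\varepsilon_t(1+L_t)}\ \Big|\ Z_T>0\Big]\le C.$$

Fix $\delta\in(0,1)$. By Markov's inequality, with probability at least $(1-\delta)u_T$ we have $\sum_{t<T}\log(1+L_t)\ge\sum_{t<T}\log(1/\varepsilon_t)-CT/\delta$. Proposition 2 and (7) give

$$R(n)\ge(1-\delta)^2u_T\quad\text{whenever}\quad n\le\delta\exp\Big(\frac D2\sum_{t<T}\log\frac1{\varepsilon_t}-\frac{CT}\delta\Big).\tag{8}$$

This step only used $m\le1$ and $\mathbb E\xi^2<\infty$. Take $\delta=1/2$, let $T\to\infty$, and compare with $R(n)=n^{1-\alpha+o(1)}$. We obtain $(\alpha-1)(\frac D2\log\frac1\varepsilon-C)\le\log\frac1m$, which also holds trivially if the second factor is nonpositive. This is the other side of (6).

*Rough kernels.* If $\mathbb E\xi^p=\infty$, then $\mathbb P(\xi\ge z)\ge z^{-p-1}$ for infinitely many integers $z$. Fix $T$. Given $Z_1\ge z$ with $z$ large, the law of large numbers gives $L_1,\dots,L_T\ge c_Tz$ with probability at least $1/2$. By (7) and Proposition 2, $R(c_T'z^{DT/2})\ge z^{-p-1}/4$ for infinitely many $z$. Hence $\alpha-1\le2(p+1)/(DT)$ for every $T$. ∎

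### 3.3 How many neurons replace a Recurrent Kernel?

Consider reservoirs with activation $f$ (the cosine in the TI case) and arbitrary weights and biases, whose state $x(i)$ is a function of the history. Define their error as

$$\min_{M\text{ linear}}\int\|\Phi(i)-Mx(i)\|^2\,d\nu(i).$$

This is the mean squared error of the best linear readout, averaged over targets drawn from the Gaussian process with covariance $K$. Let $N(\eta)$ be the least number of neurons achieving error at most $\eta$, and let $n(\eta)=\min\{n:R(n)\le\eta\}$. Put $\Lambda=\sigma_r$ in the TI case and $\Lambda=\sigma_r\operatorname{Lip}(f)$ in the RI case.

**Theorem 3** (Optimal reservoir size). *For every stationary input law, $N(\eta)\ge n(\eta)$. If $\Lambda<1$ and $\eta\le1/2$, then also*

$$N(\eta)\le C\,n(\eta/C)\log^2(1/\eta),$$

*with $C$ depending only on $\Lambda$. If moreover Theorem 1 applies with $\alpha>1$, then $N(\eta)=\eta^{-1/(\alpha-1)+o(1)}$.*

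For Fourier features, $\Lambda<1$ is the whole stable regime.

*Proof.* The lower bound holds because $Mx(i)$ lies in a subspace of dimension at most $N$. For the upper bound, we combine importance sampling of neurons, as in [7], with the iterative refinement of [20].

Let $\omega=(w,w',b)$ consist of a standard Gaussian linear functional on the feature space, a standard Gaussian vector in $\mathbb R^d$, and a uniform phase. Define $\Psi(u,a)\in L^2(d\omega)$ by

$$\sqrt2\cos\big(\sigma_rw(u)+\sigma_i\langle w',a\rangle+b\big)\ \ \text{(TI)},\qquad q^{-1/2}f\big(\sigma_r\sqrt q\,w(u)+\sigma_i\langle w',a\rangle\big)\ \ \text{(RI)}.$$

This map is $\Lambda$-Lipschitz in $u$. By (1), $\Psi_*(i)=\Psi(\Phi(Si),i_0)$ is another feature map of $K$, so $\Phi=U\Psi_*$ for an isometry $U$ of its closed span. Let $P$ project onto its first $n$ principal directions $e_1,\dots,e_n$.

*Sampling.* Fix $\theta\le1/2$. Draw $n'=\lceil n/\theta\rceil$ independent weights $\omega_l$ with density $p=\frac1n\sum_ke_k^2$ relative to $d\omega$, and set

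$$\hat P\psi=\frac1{n'}\sum_l\frac{\psi(\omega_l)}{p(\omega_l)}\sum_ke_k(\omega_l)\,e_k.$$

This is an unbiased estimate of $P\psi$, with mean squared error at most $\theta\|\psi\|^2$. Iterate $\psi_{r+1}=\psi_r+\hat P(\psi-\psi_r)$ from $\psi_0=0$, with fresh samples each time. Then

$$\mathbb E\|\psi_{r+1}-P\psi\|^2\le\theta\|\psi-P\psi\|^2+\theta\,\mathbb E\|\psi_r-P\psi\|^2,$$

and after $J$ rounds,

$$\mathbb E\|\psi_J-P\psi\|^2\le2\theta\|\psi-P\psi\|^2+\theta^J\|\psi\|^2.\tag{9}$$

For fixed samples, $\psi_J$ is a linear function of $Jn'$ values of $\psi$.

*The reservoir.* Start from $\hat\Phi_0=0$. Given $\hat\Phi_t$, apply this procedure to $\psi(i)=\Psi(\hat\Phi_t(Si),i_0)$, with the same samples for all $i$, and set $\hat\Phi_{t+1}=U\psi_J$. All the $\hat\Phi_t$ take values in one $n$-dimensional space, on which $w$ is an ordinary linear form.

Each sampled value of $\psi(i)$ is, up to a constant factor, one neuron of a group numbered $t+1$. It reads the current input and the previous state of group $t$. The first $T$ groups thus form a reservoir of $TJn'$ neurons, whose state depends only on the last $T$ inputs.

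Let $\mathcal E_t$ be the $L^2(\nu)$ norm of $\hat\Phi_t-\Phi$. By stationarity, $\psi-\Psi_*$ has norm at most $\Lambda\mathcal E_t$. So both $P\psi-\Psi_*$ and $\psi-P\psi$ have norm at most $\Lambda\mathcal E_t+\sqrt{R(n)}$. Integrating (9) over $i$, we can choose the samples so that

$$\mathcal E_{t+1}\le(1+\sqrt{2\theta})\big(\Lambda\mathcal E_t+\sqrt{R(n)}\big)+\theta^{J/2}(1+\mathcal E_t).$$

Choose $\theta$ with $\Lambda'=(1+\sqrt{2\theta})\Lambda+\sqrt\theta<1$. Then $\mathcal E_T\le\Lambda'^T+C(\sqrt{R(n)}+\theta^{J/2})$. It remains to take $n=n(\eta/C)$, and $T,J$ of order $\log(1/\eta)$. ∎

## 4 Random and chaotic time series at the edge of chaos

**Chaotic time series** are the main application in [3]. We model them by a $C^2$ diffeomorphism $F$ of a closed manifold of dimension at least two, with an ergodic invariant probability measure of entropy $h$. A point $p$ has history $i_t=o(F^{-t}p)$.

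The observation $o$ is Lipschitz and satisfies $|g(o(p),o(p'))|<1$ for $p\ne p'$. In the TI case this says that $o$ is injective. We identify points with their histories and denote the invariant measure by $\nu$.

**Theorem 4** (Spectral tail at the edge of chaos). *Let $m=1$ and $v=\operatorname{Var}\xi<\infty$.*

*(a) For regular inputs of dimension $D$,*

$$R(n)\sim\frac Dv\,\frac{\log\log n}{\log n}.$$

*(b) For a chaotic time series,*

$$\lim_{n\to\infty}R(n)\log n=\frac{2h}v.$$

*If instead $m<1$, a chaotic time series with $h>0$ satisfies $n^{-C}\le R(n)\le n^{-c}$ for large $n$.*

Here $v=1$ for Fourier features, and $v=\rho^2\kappa''(1)$ in the RI case.

*Proof.* For $m=1$, Kolmogorov's estimate [21] states that $u_T\sim2/(vT)$.

*Part (a).* In (8), the sum now equals $\log T!$. Given $n$, we can therefore apply (8) with $T\sim2\log n/(D\log\log n)$. Letting $\delta\to0$ gives the lower bound.

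For the upper bound, use Proposition 3 with $y=T$. Since $\mathbb EL_t=\mathbb E\ell<\infty$,

$$\mathbb E\sum_{t<T}\log w_{n_t}\le\sum_{t<T}\mathbb E(w_{n_t}-1)\le C.$$

Hence $\prod_{t<T}w_{n_t}>T^{\delta T}$ has probability at most $C/(\delta T\log T)$. The number of product basis vectors of weight at most $T^{\delta T}$ is at most

$$n=T^{\delta(D+1)T}(CT^{D/2})^T.$$

Projecting $K_T$ onto them gives $R(n)\le u_T+o(1/T)$. Invert the relation between $n$ and $T$, using monotonicity of $R$, and let $\delta\to0$.

*Lower bound in (b).* We use Katok's Hamming-ball argument [23]. We may assume $h>0$. Fix $0<h'<h''<h$ and a finite partition whose entropy rate exceeds $h''$. The *name* of a point lists the cells visited in its first $T$ backward steps.

Choose $\delta>0$ so that, for large $T$, a Hamming ball of radius $4\delta T$ contains at most $\frac12e^{(h''-h')T}$ names. Choose compact subsets of the cells with total measure greater than $1-\delta$. By compactness, $|g|\le\theta<1$ between observations from different subsets.

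Let $\Omega_T$ consist of the points that spend at most $\delta T$ of these steps outside the compact subsets, and whose name has probability at most $e^{-h''T}$. The Birkhoff and Shannon–McMillan–Breiman theorems give $\nu(\Omega_T)\to1$.

Fix an integer $y$ with $\theta^{y\delta}<e^{-h'}$. Let $E$ be the event that $L_t\ge y$ for all but $\delta T$ of the times $t<T$. Suppose $E$ holds, and let $i\in\Omega_T$.

- If $j\in\Omega_T$ has a name differing from that of $i$ in more than $4\delta T$ places, at least $\delta T$ factors of $|\Gamma(i,j)|$ are at most $\theta^y$. So $|\Gamma(i,j)|\le\frac12e^{-h'T}$ for large $T$.
- The remaining $j\in\Omega_T$ have total measure at most $\frac12e^{-h'T}$.

Proposition 2 gives

$$R(e^{h'T}/T)\ge(1-o(1))\,\mathbb P(E).\tag{10}$$

By Proposition 1(a), given $Z_T>0$, the expected number of times $t<T$ with $L_t<y$ is $O(\sqrt T)$. Thus $\mathbb P(E)\ge(1-o(1))u_T$, and $\liminf R(n)\log n\ge2h'/v$. Let $h'\uparrow h$.

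*Upper bound in (b).* Let $\mathcal B(i,T,\eta)$ be the Bowen ball of points that stay within distance $\eta$ of $i$ for $T$ backward steps. Let $A=\mathbb E[\mathbf 1_{E'}\Gamma]$ for an event $E'\subset\{Z_T=0\}$. For $j\in\mathcal B(i,T,\eta)$, the squared distance between the features of $A$ at $i$ and $j$ is

$$2\,\mathbb E[\mathbf 1_{E'}(1-\Gamma(i,j))]\le C\eta^2\sum_{t<T}\mathbb EL_t\le CT\eta^2.$$

If $n$ such balls cover a set $\Omega$, projecting onto the features of their centers gives

$$R_A(n)\le CT\eta^2+\mathbb P(E')\,(1-\nu(\Omega)).\tag{11}$$

We need two covers. First, since $F^{-1}$ is Lipschitz, $e^{CT}$ balls $\mathcal B(\cdot,T,e^{-T})$ cover the manifold. Second, Ben Ovadia and Rodriguez-Hertz [22, Theorem 3.4 and Lemma 3.1] prove, under our assumptions on $F$ and $\nu$, that

$$\lim_{r\to0}\ \limsup_{T\to\infty}\ -\frac1T\log\nu\big(\mathcal B(i,T,e^{-rT})\big)=h\quad\text{for }\nu\text{-almost every }i.$$

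Given $\delta\in(0,1)$, there is thus an $r>0$ such that, for large $T$, these balls have measure at least $e^{-(h+\delta)T}$ for all $i$ in a set of measure at least $1-\delta^2$. A maximal disjoint family of balls centered in this set has at most $e^{(h+\delta)T}$ members. After doubling the radii, it covers the set.

Put $T'=\lceil\delta T\rceil$ and write $K=K_{T'}+(K_T-K_{T'})+(K-K_T)$. Apply (11) to the first term with the first cover, and to the second term with the second cover. By (3),

$$R\big(e^{CT'}+e^{(h+\delta)T}\big)\le u_T+\delta^2u_{T'}+o(1/T)=(1+\delta+o(1))\,u_T.$$

Letting $T\to\infty$ and then $\delta\to0$ proves (b).

*The case $m<1$.* The first cover gives $R(e^{CT})\le m^T+CTe^{-2T}$. The proof of (10) did not use $m=1$, so it remains to show $\mathbb P(E)\ge c^T$. Let the tree reach $2y$ vertices in a fixed number of generations. In every later generation up to $T$, require that $y$ vertices have at least two children and that $y$ others have a mark. Each generation costs a constant probability. ∎

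Table 1 collects the consequences for reservoir size.

| Kernel | Inputs | Necessary number of neurons $n(\eta)$ |
|---|---|---|
| Smooth, $m<1$ | Regular | $\eta^{-1/(\alpha-1)+o(1)}$ |
| ReLU, $m<1$ | Regular | Larger than any power of $1/\eta$ |
| $m=1$ | Regular | $\exp\big(\frac{D+o(1)}{v\eta}\log\frac1\eta\big)$ |
| $m=1$ | Chaotic | $\exp\big(\frac{2h+o(1)}{v\eta}\big)$ |

*Table 1: Lower bounds on the size needed for error $\eta\to0$. They hold for any weights, including dense and structured ones. The first is attained when $\Lambda<1$.*

## 5 Conclusion

Recurrence turns a smooth kernel into one with a power-law spectrum. The exponent tends to $1$ at the edge of chaos, where the tail for a chaotic input depends on that input only through its entropy. A reservoir can therefore match individual kernel values accurately while remaining far from the kernel in what its readouts can represent.

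Several questions remain open. Our results for erf, tanh and ReLU require inputs of constant norm. For stable kernels with chaotic inputs, we obtain polynomial bounds but no exact exponent. Finally, the reservoir of Theorem 3 has designed weights, and we do not know whether i.i.d. or structured weights reach the same size.

## Broader Impact

This work is theoretical. It may help in choosing reservoir sizes and in interpreting exponents fitted to neural activity. The results are asymptotic, and fits over a limited range of ranks need not show the limiting exponent.

## A Proof of Proposition 1

### A.1 Surviving trees carry many marks

We have $u_{t+1}=\mathbb E[1-(1-u_t)^\xi]$. For $u\in[0,1]$ and integers $k\ge0$,

$$ku-k^2u^2/2\le1-(1-u)^k\le ku-u^2\mathbf 1_{k\ge2}.$$

The upper bound gives $1/u_{t+1}\ge1/u_t+\mathbb P(\xi\ge2)$, so $u_t\le C/(t+1)$. The two bounds then give

$$m-C/(t+1)\le u_{t+1}/u_t\le m.$$

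Hence $u_T=m^Te^{o(T)}$, and $1-u_{t+k}/u_t\le Ck\varepsilon_t$ for all $k$.

For $z\ge1$, choose $k\le Cz$ with $zu_k\le1/2$. A generation of at most $z$ vertices dies out within $k$ steps with probability at least $1/2$. Therefore

$$\mathbb P(Z_t\le z\mid Z_t>0)\le2(1-u_{t+k}/u_t)\le Cz\varepsilon_t.$$

Conditioning further on $Z_T>0$ reweights the law of $Z_t$ by an increasing function, so the same bound holds under that conditioning.

Now also condition on $Z_t=z'$ and on the index of the first vertex of generation $t$ with descendants in generation $T$. The other $z'-1$ subtrees are independent. Each is either unconditioned, or conditioned on an extinction event that contains $\{\xi=0\}$. Each of their roots thus has a mark with probability at least $p=\mathbb P(\xi=0,\ell\ge1)$.

So $L_t$ dominates a binomial variable with parameters $z'-1$ and $p$, and the conditional mean of $1/(1+L_t)$ is at most $1/(pz')$. By Markov's inequality,

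$$\mathbb P(1+L_t\le y\mid Z_T>0)\le Cz\varepsilon_t+\frac y{pz}.$$

Taking $z=\sqrt{2y/\varepsilon_t}\ge1$ proves (a).

### A.2 A moment bound for smooth kernels

We use the size-biased law $\mathbb E^*[\,\cdot\,]=m^{-T}\mathbb E[Z_T\,\cdot\,]$ of [24]. Under this law the process is Markov and $Z_t\ge1$. Given $Z_t=z$, the pair $(Z',L)=(Z_{t+1},L_t)$ is a sum of $z-1$ independent copies of $(\xi,\ell)$ and one independent copy weighted by $\xi/m$.

Put $\gamma=1/(4\zeta+4)$ and $V(z)=(1+\varepsilon z)^\gamma$. We claim that for all $z\ge1$,

$$\mathbb E^*_z\big[(1+\varepsilon L)^{\varepsilon/2}e^{V(Z')}\big]\le e^{V(z)+C\varepsilon}.\tag{12}$$

Iterating (12) and using $V(Z_T)\ge V(1)$ gives $\mathbb E^*\prod_{t<T}(1+\varepsilon L_t)^{\varepsilon/2}\le e^{C\varepsilon T}$. Jensen's inequality with exponent $2b/\varepsilon\le1$ then proves (b).

To prove (12), write $Z'=mz+\sqrt z\,Y$. Then $\mathbb E^*_z[\sqrt z\,Y]\le C$. The Marcinkiewicz–Zygmund inequality gives $\|Y\|_{L^p}\le Cp^{\zeta+1}$ uniformly in $z$. By the choice of $\gamma$, every exponential moment of $|Y|^{2\gamma}$ is bounded uniformly in $z$.

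Let $U=V(Z')-V(mz)$. By concavity, $U\le\bar U:=V'(mz)\sqrt z\,Y$. Since $V'(mz)\le\varepsilon(1+\varepsilon mz)^{-1/2}$,

$$\mathbb E^*_z\bar U\le C\varepsilon,\qquad\bar U^2\le\varepsilon Y^2/m.$$

Also $1+\varepsilon Z'\le\big(\sqrt{1+\varepsilon mz}+\sqrt{\varepsilon/m}\,|Y|\big)^2$. Subadditivity of $x^{2\gamma}$ gives $U\le C|Y|^{2\gamma}$. Whenever $x\le\bar x$, we have $e^x\le1+\bar x+\bar x^2e^{x_+}$. Hence

$$\mathbb E^*_ze^{2U}\le1+C\varepsilon+C\varepsilon\,\mathbb E^*_z\big[Y^2e^{C|Y|^{2\gamma}}\big]\le e^{C\varepsilon}.$$

Next, $\mathbb E^*_zL\le Cz$, so Jensen's inequality gives $\mathbb E^*_z(1+\varepsilon L)^\varepsilon\le(1+C\varepsilon z)^\varepsilon$. Put $x=\varepsilon z$. By Cauchy–Schwarz and $V(mz)\le V(z)-\varepsilon zV'(z)$, the logarithm of the left side of (12) is at most

$$V(z)+C\varepsilon+\varepsilon\Big[\tfrac12\log(1+Cx)-\gamma x(1+x)^{\gamma-1}\Big].$$

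The bracket is bounded above on $x\ge0$, which proves (12). ∎
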